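\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\calE}{\mathcal E}
\newcommand{\calP}{\mathcal P}
\newcommand{\calQ}{\mathcal Q}
\newcommand{\scrP}{\mathscr P}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\GRO}{\mathrm{GRO}}
\newcommand{\GROW}{\mathrm{GROW}}
\newcommand{\REGROW}{\mathrm{REGROW}}
\newcommand{\agw}{\alpha^\star_{\mathrm{GW}}}
\newcommand{\argw}{\alpha^\star_{\mathrm{RGW}}}
\newcommand{\argwtilde}{\tilde\alpha^\star_{\mathrm{RGW}}}
\newcommand{\argwhat}{\hat\alpha^\star_{\mathrm{RGW}}}
\newcommand{\amin}{\alpha_{\min}}
\newcommand{\amax}{\alpha_{\max}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
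\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short derivation of the optimal e-values for testing\\ a bounded mean against a composite alternative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Arnold and Clerico (2026) that identifies the GROW and REGROW e-variables for the mean of a bounded random variable. The proof compares slopes. Over the relevant range of bets, the derivative of the e-power under any distribution in the alternative lies between its derivatives under one Bernoulli distribution and under one point mass. This settles the point, one-sided and two-sided problems together, using only Jensen's inequality and elementary calculus.
\end{abstract}

Keywords: \emph{e-variable; coin betting; worst-case growth rate; minimax regret; bounded mean.}

\section{Introduction}
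An e-variable is the payoff of a unit bet that is at best fair under every distribution in a null hypothesis, so a large payoff counts as evidence against that hypothesis. The monograph of \citet{ramdas2025} surveys the theory.

Against a single alternative distribution, one usually chooses the bet with the largest expected logarithmic payoff \citep{kelly1956,larsson2025}. For a family of alternatives, \citet{grunwald2024} proposed two criteria. GROW maximises the smallest expected logarithmic payoff over the family. REGROW minimises the largest shortfall from what a bettor who knew the distribution could obtain. General duality theorems for the two optimal values are given by \citet{ram2026}.

For the mean of a bounded random variable, \citet{arnold2026} found the optimal e-variables explicitly in three testing problems. Theirs is the only proof of this result that we know. It first restricts attention to affine e-variables, following \citet{clerico2025} and \citet{wang2026}, and then expresses worst-case expectations through convex envelopes. For REGROW, the envelope depends on two betting parameters and is studied region by region. The region where the parameters have opposite signs requires a representation of envelopes by two-point distributions and a derivative estimate for each such distribution. The three problems are solved one after another.

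\textbf{Main contribution.} We prove the theorem of Arnold and Clerico by one argument that covers all three problems. We differentiate the logarithmic payoff with respect to the bet. The result is an increasing function of the observation, and it is concave when the bet is non-negative. Its expectation is therefore smallest under a Bernoulli distribution and largest under a point mass, and integrating back reduces the alternative to these two distributions. The proof needs no convex envelopes, no two-point representation, no analysis of envelopes for bets of opposite signs, and no separate description of the e-variables of a one-sided null. We also correct the original statement at one boundary value of a parameter (Remark~\ref{rem:delta}).

The theorem, its worst-case distributions and the final balancing of two monotone terms are due to \citet{arnold2026}. Our parametrisation extends that of their Bernoulli example, and our slope comparison is an infinitesimal counterpart of the monotonicity and convexity properties they observe for log-ratios of two bets. Comparing decisions under different risks through the concavity of a first-order condition goes back to \citet{rothschild1971}. The chord bound that we pair with Jensen's inequality is known as the Edmundson--Madansky inequality \citep{madansky1959}. None of these works is needed to check the proof.

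\textbf{Notation and definitions.} Fix real numbers $A<B$, and write $\scrP$ for the Borel probability measures on $[A,B]$ and $X$ for the observation. An \emph{e-variable} for $\calP\subseteq\scrP$ is a Borel function $E:[A,B]\to[0,\infty)$ with $\sup_{P\in\calP}\E_P[E]\le1$. These functions form the set $\calE(\calP)$. The point mass at $x$ is $\delta_x$, and $\Ber(m)=(1-m)\delta_0+m\delta_1$. We set $\log0=-\infty$ and
\[
\kl(m,t)=m\log\frac mt+(1-m)\log\frac{1-m}{1-t}\in[0,\infty]\,,\qquad m,t\in[0,1]\,,
\]
where a term with zero coefficient is omitted.

\section{Preliminaries}\label{sec:prelim}
The \emph{e-power} of $E$ under $Q$ is $\E_Q[\log E]$. All e-variables in this paper are bounded, so it is well defined in $[-\infty,\infty)$. For a null $\calP$ and an alternative $\calQ$, let $\GRO(Q)=\sup_{E\in\calE(\calP)}\E_Q[\log E]$ and
\begin{align*}
\GROW(\calQ)&=\sup_{E\in\calE(\calP)}\inf_{Q\in\calQ}\E_Q[\log E]\,,\\
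\REGROW(\calQ)&=\sup_{E\in\calE(\calP)}\inf_{Q\in\calQ}\big(\E_Q[\log E]-\GRO(Q)\big)\,.
\end{align*}
We call $E$ \emph{the} GROW (or REGROW) e-variable if it attains the corresponding supremum and is pointwise at least as large as every other e-variable that does.

From now on, fix $\mu_0\in(A,B)$ and let $\calP=\{P\in\scrP\mid\E_P[X]=\mu_0\}$. The \emph{coin-betting e-variables} are
\[
E_\alpha(x)=1+\alpha(x-\mu_0)\,,\qquad \alpha\in I_{\mu_0}=[\amin,\amax]=\big[(\mu_0-B)^{-1},(\mu_0-A)^{-1}\big]\,.
\]
Every member of $\calE(\calP)$ lies below one of them. Proposition~\ref{prop:dom} in the Supplement proves this known fact in a few lines.

The change of variable $x\mapsto(x-A)/(B-A)$ takes the sample space to $[0,1]$ and $\mu_0$ to $p=(\mu_0-A)/(B-A)$. It turns $E_\alpha$ into
\begin{equation}\label{eq:Z}
Z_t(x)=\frac tp\,x+\frac{1-t}{1-p}\,(1-x)=1+\frac{(t-p)(x-p)}{p(1-p)}\,,\qquad t\in[0,1]\,,
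\end{equation}
where the parameters are related by the increasing bijection
\begin{equation}\label{eq:alpha}
\alpha=\frac{A+t(B-A)-\mu_0}{(\mu_0-A)(B-\mu_0)}\,.
\end{equation}
Thus $t=0,p,1$ correspond to $\alpha=\amin,0,\amax$. For a distribution $Q$ on $[0,1]$, denote the e-power and the \emph{regret} of the bet $t$ by
\[
g_Q(t)=\E_Q[\log Z_t]\,,\qquad R_Q(t)=\sup_{s\in[0,1]}g_Q(s)-g_Q(t)\,.
\]
The function $g_Q$ is concave, is finite on $(0,1)$, and vanishes at $p$. We need its explicit form in only two instances.

\begin{example}[Bernoulli and Dirac alternatives]\label{ex}
For $m\in[0,1)$, the first expression in \eqref{eq:Z} gives
\[
g_{\Ber(m)}(t)=\kl(m,p)-\kl(m,t)\,,\qquad R_{\Ber(m)}(t)=\kl(m,t)\,.
\]
Indeed, $\partial_t\kl(m,t)=(t-m)/(t(1-t))$, so $t=m$ is the only maximiser of the e-power. On $[m,1]$, the regret increases strictly and continuously from $0$ to $\infty$.

For $m\in(p,1]$, the second expression in \eqref{eq:Z} shows that $Z_t(m)$ is strictly increasing in $t$. Hence
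\[
R_{\delta_m}(t)=\log\frac{Z_1(m)}{Z_t(m)}\,,
\]
which decreases strictly and continuously on $[0,1]$ and vanishes at $t=1$.
\end{example}

\section{(RE)GROW optimal e-variables by comparison of slopes}
The statement uses the log-ratio of two bets and its chord,
\[
F_{\alpha,\beta}(x)=\log\frac{E_\alpha(x)}{E_\beta(x)}\,,\qquad
G_{\alpha,\beta}(x)=\frac{(B-x)F_{\alpha,\beta}(A)+(x-A)F_{\alpha,\beta}(B)}{B-A}\,.
\]

\begin{theorem}[\citealp{arnold2026}]\label{thm}
Let $A<\mu_0<\mu_1<B$. Each of the following problems has a GROW and a REGROW e-variable.
\begin{enumerate}[(a)]
\item For $\calP$ against $\calQ=\{Q\in\scrP\mid\E_Q[X]=\mu_1\}$, they are $E_{\agw}$ and $E_{\argw}$ respectively, where
\begin{equation}\label{eq:agw}
\agw=\frac{\mu_1-\mu_0}{(\mu_0-A)(B-\mu_0)}\in(0,\amax)
\end{equation}
and $\argw$ is the only $\alpha\in(\agw,\amax]$ with $F_{\alpha,\amax}(\mu_1)=G_{\alpha,\agw}(\mu_1)$.

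\item For $\tilde\calP=\{P\in\scrP\mid\E_P[X]\le\mu_0\}$ against $\tilde\calQ=\{Q\in\scrP\mid\E_Q[X]>\mu_1\}$, they are $E_{\agw}$ and $E_{\argwtilde}$, where
\begin{equation}\label{eq:b}
\argwtilde=\frac{(B-\mu_0)-\frac{(\mu_0-A)(B-\mu_1)}{B-A}\,r}{(\mu_0-A)(B-\mu_0)\big(1+\frac{B-\mu_1}{B-A}\,r\big)}\in(0,\amax)\,,\qquad
r=\Big(\frac{\mu_1-A}{B-A}\Big)^{\frac{\mu_1-A}{B-\mu_1}}.
\end{equation}

\item For $\calP$ against $\hat\calQ=\{Q\in\scrP\mid\E_Q[X]\ne\mu_0\}$, they are the constant $1$ and $E_{\argwhat}$, where
\begin{equation}\label{eq:c}
\argwhat=\frac{(A+B)/2-\mu_0}{(\mu_0-A)(B-\mu_0)}\in I_{\mu_0}\,.
\end{equation}
The same holds against $\hat\calQ_\delta=\{Q\in\scrP\mid|\E_Q[X]-\mu_0|>\delta\}$ whenever $0<\delta<\min\{\mu_0-A,B-\mu_0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Rescale to $[0,1]$ as in Section~\ref{sec:prelim}, and put $q=(\mu_1-A)/(B-A)\in(p,1)$. Throughout, $Q$ ranges over the alternative of the case at hand. Let $\ell$ and $u$ be the infimum and supremum of its means, and choose a range of bets $J$ as follows:
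\[
\begin{array}{c|ccc}
&\ell&u&J\\\hline
\text{(a)}&q&q&[p,1)\\
\text{(b)}&q&1&[p,1)\\
\text{(c)}&0&1&(0,1)
\end{array}
\]
Write $g_-,R_-$ for the e-power and regret under $\Ber(\ell)$, and $g_+,R_+$ for those under $\delta_u$.

\emph{Reduction to bets.} The null always contains $\calP$, so every e-variable lies below some $Z_t$ with $t\in[0,1]$. Conversely, \eqref{eq:Z} shows that $Z_t$ is an e-variable for every $t\in J$. In (a) and (b), a bet $t<p$ has $g_Q(t)\le\log Z_t(\E_Q[X])<0=g_Q(p)$ by Jensen's inequality. Since $g_Q$ is concave, omitting the endpoints $0$ and $1$ does not change its supremum either. Hence
\[
\GRO(Q)=\sup_{s\in J}g_Q(s)=\sup_{s\in[0,1]}g_Q(s)\,.
\]
It now suffices to show that $\inf_Qg_Q$ has a unique maximiser on $[0,1]$, that $\sup_QR_Q$ has a unique minimiser on $[0,1]$, and that these points lie in $J$ and correspond to the stated parameters.

\emph{Comparison of slopes.} The function $\log Z_t(x)$ is smooth on $(t,x)\in(0,1)\times[0,1]$, so $g_Q'(t)=\E_Q[\psi_t]$ for $t\in J$, where
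\[
\psi_t(x)=\partial_t\log Z_t(x)=\frac{x-p}{p(1-p)Z_t(x)}\,,\qquad \psi_t'(x)=\frac1{p(1-p)Z_t(x)^2}\,.
\]
Thus $\psi_t$ is increasing. For $t\ge p$ it is also concave, because $Z_t$ is then non-decreasing. It follows that
\begin{equation}\label{eq:key}
g_-'(t)\le g_Q'(t)\le g_+'(t)\,,\qquad t\in J\,.
\end{equation}
Indeed, in (c) this says $\psi_t(0)\le\E_Q[\psi_t]\le\psi_t(1)$. In (a) and (b), with $m=\E_Q[X]\in[\ell,u]$, monotonicity gives the outer and concavity the inner inequalities in
\[
(1-\ell)\psi_t(0)+\ell\psi_t(1)\le(1-m)\psi_t(0)+m\psi_t(1)\le\E_Q[\psi_t]\le\psi_t(m)\le\psi_t(u)\,.
\]

\emph{GROW.} In (a) and (b), integrating \eqref{eq:key} from $p$ to $q$ gives $g_Q(q)\ge g_-(q)$ for every $Q$. For $t\ne q$, on the other hand, Example~\ref{ex} gives $\inf_Qg_Q(t)\le g_-(t)<g_-(q)$. Here we take $Q=\Ber(q)$ in (a), and $Q=\Ber(m)$ with $m\downarrow q$ in (b). So $t=q$ is the unique maximiser, and \eqref{eq:alpha} yields \eqref{eq:agw}. In (c), the alternative contains $\delta_0$ and $\delta_1$, and $\min\{Z_t(0),Z_t(1)\}<1$ unless $t=p$. So the unique optimal bet is $Z_p\equiv1$.

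\emph{REGROW.} Let $s,t\in J$. By \eqref{eq:key}, the difference $g_Q(s)-g_Q(t)$ is at most $g_-(s)-g_-(t)$ if $s\le t$, and at most $g_+(s)-g_+(t)$ if $s\ge t$. Taking suprema over $s$ and $Q$ gives
\begin{equation}\label{eq:regret}
\sup_QR_Q(t)\le\max\{R_-(t),R_+(t)\}\,,\qquad t\in J\,.
\end{equation}
The reverse inequality holds for all $t\in[0,1]$: take $Q=\delta_u$ and $Q=\Ber(\ell)$, the latter again as a limit in (b). By Example~\ref{ex}, $R_-$ and $R_+$ agree at exactly one point $t^\star$ of $[\ell,1]$, and $t^\star\in(\ell,1)\subseteq J$. Their common value is exceeded by $R_+$ on $[0,t^\star)$ and by $R_-$ on $(t^\star,1]$. So $t^\star$ is the unique minimiser of $\sup_QR_Q$, and it is determined by
\begin{equation}\label{eq:balance}
\kl(\ell,t^\star)=\log\frac{Z_1(u)}{Z_{t^\star}(u)}\,,\qquad t^\star>\ell\,.
\end{equation}

In (a), the two sides of \eqref{eq:balance} are $-G_{\alpha,\agw}(\mu_1)$ and $-F_{\alpha,\amax}(\mu_1)$, where $\alpha$ corresponds to $t^\star$. This is the stated equation. In (b) and (c), the right side is $-\log t^\star$, so
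\[
\ell\log\ell+(1-\ell)\log\frac{(1-\ell)\,t^\star}{1-t^\star}=0\,.
\]
For $\ell=q$ this gives $t^\star=1/(1+(1-q)r)$ with $r=q^{q/(1-q)}$, and for $\ell=0$ it gives $t^\star=1/2$. Substituting into \eqref{eq:alpha} yields \eqref{eq:b} and \eqref{eq:c}.
\end{proof}

\begin{remark}\label{rem:delta}
\citet{arnold2026} state the last part of (c) under the condition $(\mu_0-\delta,\mu_0+\delta)\subseteq(A,B)$. This admits one further value, $\delta=\min\{\mu_0-A,B-\mu_0\}$. That value must be excluded, because the alternative is then one-sided or empty. Section~\ref{app:boundary} of the Supplement gives the correct answer there.
\end{remark}

\begin{remark}
The optimal e-variables above are the largest maximisers, but they need not be the only ones. In the rescaled problem (a), the function $x\mapsto(q/p)^x((1-q)/(1-p))^{1-x}$ lies below $Z_q$ by the weighted arithmetic--geometric mean inequality. It still has the optimal worst-case e-power $\kl(q,p)$.
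\end{remark}

The proof also recovers the worst-case distributions found by Arnold and Clerico, together with the optimal values. For GROW in (a) and (b), the worst case is $\Ber(q)$ and the value is $\kl(q,p)$. For REGROW, the worst cases are $\Ber(\ell)$ and $\delta_u$, and the value is $-\kl(\ell,t^\star)$. This equals $-\log(1+(1-q)r)$ in (b) and $-\log2$ in (c). In (b), the Bernoulli distribution is reached only as a limit.

\section{Discussion}
The three parts of Theorem~\ref{thm} come from the single comparison \eqref{eq:key}, and the three REGROW parameters solve the single equation \eqref{eq:balance}. Slopes suit this problem because regret is a difference of e-powers. Ordering the functions $g_Q$ would be enough for GROW, while ordering their derivatives controls these differences as well.

The argument applies unchanged to the interval alternative $\{Q\mid\ell\le\E_Q[X]\le u\}$ with $p<\ell<u\le1$, on taking $J=[p,1)$. Its GROW e-variable is $Z_\ell$, and its REGROW e-variable is again given by \eqref{eq:balance}. The method relies on the bets being ordered along a line, and we make no claim about vector-valued observations or several rounds of betting.

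\bigskip
\begin{center}
{\Large\bfseries Supplementary Material}
\end{center}
\appendix

\section{Domination by the coin-betting e-class}
The following result is part of Theorem~1 of \citet{clerico2025}; see also \citet{wang2026}. The proof is Clerico's two-point argument, arranged like the one-dimensional step of the Hahn--Banach theorem.

\begin{proposition}\label{prop:dom}
Every $E\in\calE(\calP)$ satisfies $E\le E_\alpha$ on $[A,B]$ for some $\alpha\in I_{\mu_0}$.
\end{proposition}

\begin{proof}
Let $A\le x<\mu_0<y\le B$. For the distribution $P$ on $\{x,y\}$ with mean $\mu_0$, the inequality $\E_P[E]\le1$ rearranges to
\[
\frac{E(y)-1}{y-\mu_0}\le\frac{1-E(x)}{\mu_0-x}\,.
\]
Choose a real $\alpha$ between the supremum of the left side and the infimum of the right side. Then $E\le E_\alpha$ away from $\mu_0$, and also at $\mu_0$ because $\delta_{\mu_0}\in\calP$. Finally, $E_\alpha\ge E\ge0$ at $A$ and at $B$, which forces $\alpha\in I_{\mu_0}$.
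\end{proof}

\section{Theorem~\ref{thm} for $\mu_1<\mu_0$ and for the boundary value of $\delta$}\label{app:boundary}
The reflection $x\mapsto A+B-x$ reverses the order of means and changes the sign of the betting parameter. It carries (a) and (b) to the corresponding statements for $\mu_1<\mu_0$.

Now let $\delta=\min\{\mu_0-A,B-\mu_0\}$. If $\mu_0=(A+B)/2$, then $\hat\calQ_\delta$ is empty. Otherwise, by reflection, we may assume $\delta=\mu_0-A<B-\mu_0$. No distribution has mean below $\mu_0-\delta=A$, so $\hat\calQ_\delta$ is the alternative $\tilde\calQ$ of (b) with $\mu_1=\mu_0+\delta<B$. The proof of (b) used only two properties of the null: it contains $\calP$, and each $Z_t$ with $t\in J$ is an e-variable for it. Both hold for $\calP$ itself. The GROW and REGROW e-variables are therefore $E_{\agw}$ and $E_{\argwtilde}$ for this $\mu_1$. In particular, $\GROW(\hat\calQ_\delta)=\kl(2p,p)>0$, so the constant $1$ is not optimal.

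\end{document}
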